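# When Auxiliary Variables Are Complete: Identification in Linear Structural Equation Models with Known Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

Auxiliary instrumental sets give a sufficient condition for identifying coefficients of a linear structural equation model when other coefficients are known. We strengthen this condition and determine when the stronger version is also necessary. Our criterion tracks, for each variable, the whole affine space of candidates for its error term. It is evaluated by maximum flows in deterministic polynomial time, and it identifies strictly more than auxiliary instrumental sets. The restrictions it cannot use form a *residual graph*. If the component of a node in this graph is a tree, every unknown coefficient into that node is either identified by the criterion or takes infinitely many values. This holds for any in-degree and with feedback. In acyclic models, a confounding pattern guarantees this alternative if and only if its fill-in is a forest. For arbitrary acyclic models we decide rational identifiability in randomized time $2^{O(e)}\mathrm{poly}(n)$, where $e$ is at most the number of independent cycles in the component. Half-trek identifiable models, Tian's class and tree-shaped models all have $e\le 1$.

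## 1 Introduction

A linear structural equation model (SEM) writes each of the variables $X_1,\dots,X_n$ as a linear function of its direct causes plus an error,
$$X=\Lambda^{\top}X+\varepsilon .$$
The modeler states which coefficients $\lambda_{pv}$ and which error covariances $\omega_{uv}$ may be nonzero, and may know some coefficients from earlier studies. The identification problem asks which other coefficients are determined by this information and the covariance matrix $\Sigma$ of $X$.

Chen, Pearl and Bareinboim (2016) use a known coefficient by subtracting the corresponding direct effect. The resulting *auxiliary variable* may be an instrument even when the original variable is not. They give a sufficient graphical condition, the auxiliary instrumental set, and show that iterating it subsumes the half-trek criterion of Foygel, Draisma and Drton (2012) and its generalization to single coefficients (g-HTC). Later sufficient conditions add conditioning (Chen et al., 2017), determinants (Weihs et al., 2018), cutsets (Kumor et al., 2019, 2020) and further side information (Ding and Zhang, 2026). When such a condition fails, the coefficient may still be identifiable.

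Complete methods for all acyclic graphs use Gröbner bases (García-Puente et al., 2010), or polynomial space and exponential time (Dörfler et al., 2024). Hollering et al. (2026) find identifying formulas of bounded degree in quasi-polynomial time. Complete polynomial-time methods are known for two main classes. Tian (2009) treats acyclic models in which the later siblings of each node are siblings of one another. Gupta and Bläser (2024) treat models whose directed edges form a rooted tree, and van der Zander (2026) gives a deterministic graphical criterion for these.

In this paper we replace the auxiliary variable of a node by its *auxiliary space*, the set of candidates for its error term that have not yet been ruled out. This leads to a max-flow algorithm, AUX, and to the following results.

1. AUX is sound and identifies strictly more than iterated auxiliary instrumental sets (Theorems 1 and 2).
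2. Its criterion is necessary and sufficient at every node whose component in the residual graph is a tree (Theorem 3). At such a node, no method based on $\Sigma$ and the known coefficients can identify anything further. The graph may have directed cycles.
3. We characterize the confounding patterns on which AUX always separates identified coefficients from those with infinitely many values. They are the patterns whose fill-in is a forest (Theorem 4). Tian's class is the case of empty fill-in.
4. In every acyclic model, a coefficient into $y$ has either infinitely many values or at most $2^{e(y)}$, where the integer $e(y)$ is computed by maximum flows. Its rational identifiability is decidable in randomized time $2^{O(e(y))}\mathrm{poly}(n)$ (Theorem 5).

Several ingredients come from earlier work. Iterated flow computations and the use of the Jacobian to refute identifiability appear in Foygel et al. (2012). That a variable can be made into an instrument without identifying its own coefficients is the idea behind the auxiliary cutsets of Kumor et al. (2020). The residual graph extends to arbitrary in-degree the graph of informative missing edges used for trees by van der Zander et al. (2022) and Gupta and Bläser (2024). Theorem 5 calls the polynomial system solver of Safey El Din and Schost (2018).

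Section 2 fixes notation. Section 3 introduces auxiliary spaces, and Section 4 compares them with auxiliary instrumental sets. Section 5 proves completeness, Section 6 treats residual cycles, and Section 7 gives applications. The lemmas are proved in the Appendix.

## 2 Preliminaries

A model is given by a graph $G=(V,D,B)$ on $V=\{1,\dots,n\}$, with directed edges $D$, bidirected edges $B$ and no self-loops, together with a set $K\subseteq D$ of edges whose coefficients are known. Directed cycles are allowed unless we call $G$ acyclic. We write $Pa(v)$ for the parents of $v$, and $P_v$ for those parents $p$ with $(p,v)\notin K$. The set $Sib[v]$ consists of $v$ and its siblings, that is, its neighbors in $B$. Two distinct nodes that are not siblings form a *missing pair*.

A parameter point is $\theta=(\Lambda,\Omega)$. Here $\Lambda$ is supported on $D$, $I-\Lambda$ is invertible, and $\Omega=\mathrm{Cov}(\varepsilon)$ is positive definite and zero at missing pairs. With $H=(I-\Lambda)^{-1}$ we have $\Sigma=H^{\top}\Omega H$. The *data* are $\phi(\theta)=(\Sigma,\lambda_K)$, and the *fiber* of $\theta$ is the set of parameter points with the same data. A statement holds *generically* if it holds outside the zero set of a nonzero polynomial in $\theta$. In particular, the known values are treated as generic.

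**Definition 1.** A coefficient is *identified* if it is generically constant on the fiber, and *free* if it generically takes infinitely many values there. It is *rationally identified* if it equals a rational function of the data.

Rationally identified coefficients are identified. We do linear algebra with the entries of $\theta$ as indeterminates, so its conclusions hold at generic $\theta$.

Let $a_v$ be column $v$ of $I-\Lambda$. Then $\varepsilon_v=a_v^{\top}X$, and $Ha_v$ is the $v$th unit vector. For any vector $\delta$ we have $\delta^{\top}X=(H\delta)^{\top}\varepsilon$, and we put
$$\ell_s(\delta)=\mathrm{Cov}(\varepsilon_s,\delta^{\top}X)=a_s^{\top}\Sigma\,\delta=(\Omega H\delta)_s .$$
Since $\Omega=(I-\Lambda)^{\top}\Sigma(I-\Lambda)$, the fiber corresponds to the admissible $\Lambda'$ that agree with $\Lambda$ on $K$ and satisfy
$$a_u'^{\top}\Sigma\,a_v'=0\qquad\text{for all missing pairs }uv. \tag{1}$$
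Linearizing (1) identifies the kernel of $d\phi$ with the space $\mathcal T$ of families $(\delta_v)_{v\in V}$, each $\delta_v$ supported on $P_v$, such that
$$\ell_u(\delta_v)+\ell_v(\delta_u)=0\qquad\text{for all missing pairs }uv. \tag{2}$$

By the constant rank theorem, the fiber is a manifold with tangent space $\mathcal T$ near a generic $\theta$. Hence $\lambda_{pv}$ is free if the coordinate $(\delta_v)_p$ is not identically zero on $\mathcal T$. Otherwise the Jacobian criterion shows that $\lambda_{pv}$ is algebraic over the field generated by the data, so it has finitely many values.

Ranks will be computed by flows. For $S,J,P\subseteq V$, extend $(V,D)$ by a new node $s'$ for each $s\in S$, with an edge $s'\to t$ for each $t\in Sib[s]$. Let $f(S,J,P)$ be the largest number of vertex-disjoint directed paths from $\{s':s\in S\}\cup J$ to $P$. A path may be a single node. The next lemma is a variant of the rank results of Sullivant et al. (2010) and Foygel et al. (2012).

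**Lemma 1.** *The matrix with rows $(\Omega H)_{s,P}$ for $s\in S$ and $H_{t,P}$ for $t\in J$ has rank $f(S,J,P)$.*

## 3 Auxiliary Spaces

We begin with an example.

**Example 1.** Take the nodes $z,c,p,w,x,y$, the directed edges $c\to p$, $c\to w$, $p\to w$, $x\to y$, and $K=\emptyset$. Let the only missing pairs be $zp$, $zw$, $xp$, $py$ and $wy$. We will see in Section 5 that both coefficients into $w$ are free, so neither can be subtracted from $X_w$.

No auxiliary variable is then an instrument for $\lambda_{xy}$. Those built from a node of $Sib[y]$ are correlated with $\varepsilon_y$, and so are $X_p$ and $X_w$. The remaining one, $X_p-\lambda_{cp}X_c$, is uncorrelated with $X_x$.

Now consider all candidates $\xi=X_w-\alpha X_c-\beta X_p$ for $\varepsilon_w$ that are uncorrelated with $X_z$. Each is $\varepsilon_w$ plus a multiple of $\varepsilon_p$, so each is uncorrelated with $\varepsilon_y$. We cannot tell which candidate is the true error, but every one of them gives $\lambda_{xy}=\mathrm{Cov}(\xi,X_y)/\mathrm{Cov}(\xi,X_x)$.

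The example suggests recording which errors can occur in a candidate.

**Definition 2.** For $v\in V$ and $S\subseteq V$, let
$$U_v(S)=\{\delta\text{ supported on }P_v:\ \ell_s(\delta)=0\text{ for all }s\in S\},$$
$$T_v(S)=\{v\}\cup\{t:\ (H\delta)_t\ne0\text{ for some }\delta\in U_v(S)\}.$$

Thus $U_v(S)$ is the ambiguity left in the equation of $v$ after the errors in $S$ have served as instruments. By Lemma 1, its dimension is $|P_v|-f(S,\emptyset,P_v)$, and a node $t\neq v$ lies in $T_v(S)$ exactly when $f(S,\{t\},P_v)>f(S,\emptyset,P_v)$.

**Algorithm AUX.**

1. Set $S_v=\emptyset$ for all $v$.
2. Simultaneously for all $v$, replace $S_v$ by $\{w:\ T_w(S_w)\cap Sib[v]=\emptyset\}$. Repeat until nothing changes.
3. For each $v$ and $p\in P_v$, *report* $\lambda_{pv}$ if $f(S_v,\emptyset,P_v\setminus\{p\})<f(S_v,\emptyset,P_v)$.

Enlarging $S$ shrinks $T_v(S)$, so by induction the sets $S_v$ only grow. There are at most $n^2+1$ rounds, each with $O(n^2)$ flow computations. From now on, $S_v$, $U_v$ and $T_v$ denote the final values. By Lemma 1, $\lambda_{pv}$ is reported exactly when $\delta_p=0$ for all $\delta\in U_v$.

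The errors in $S_v$ need not be computable from the data, so the estimands use the following spaces in their place.

**Definition 3 (Auxiliary Space).** Initially, let $A_v$ be the set of vectors $b$ with $b_v=1$, with $b_p=-\lambda_{pv}$ for $(p,v)\in K$, and with zeros outside $Pa(v)\cup\{v\}$. In each round of AUX, keep only those $b\in A_v$ that satisfy $b^{\top}\Sigma c=0$ for every $w$ in the new $S_v$ and every $c$ in the previous $A_w$. The final $A_v$ is the *auxiliary space* of $v$.

These affine spaces are computed from the data alone, by Gaussian elimination with polynomially many arithmetic operations.

**Lemma 2.** *For all $v$ we have $a_v\in A_v\subseteq a_v+U_v$. If $w\in S_v$, then $b^{\top}\Sigma c=0$ for all $b\in A_v$ and $c\in A_w$.*

**Theorem 1.** *Every coefficient reported by AUX is rationally identified.*

*Proof.* The space $A_v$ is nonempty and is defined by linear equations over the field generated by the data. It therefore contains a point $b$ with coordinates in that field. If $\lambda_{pv}$ is reported, then $b-a_v\in U_v$ gives $\lambda_{pv}=-b_p$. ∎

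In Example 1, the first round puts $z$ into $S_p$ and $S_w$, so that $T_p=\{p\}$ and $T_w=\{w,p\}$. The second round puts $w$ into $S_y$. The reported coefficients are $\lambda_{cp}$ and $\lambda_{xy}$.

## 4 Auxiliary Spaces and Auxiliary Instrumental Sets

In this section $G$ is acyclic. We compare AUX with a rule that is more permissive than auxiliary instrumental sets, modeled on the cutset methods of Kumor et al. (2019, 2020). The rule maintains a stock of *available* variables, which starts empty.

**Definition 4 (Cutset Step).** Choose a node $y$, a set $C\subseteq V\setminus\{y\}$, and a set $Q\subseteq Pa(y)$ containing every parent whose coefficient into $y$ is neither known nor identified by an earlier step. In the auxiliary variable $y^*=\varepsilon_y+\sum_{p\in Q}\lambda_{py}X_p$, repeatedly substitute the structural equations of the variables outside $C$. This gives
$$y^*=\sum_{c\in C}\tau_cX_c+r,$$
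where $r$ is a combination of errors. Choose available variables $\xi_1,\dots,\xi_k$ that are uncorrelated with $r$ for all $\theta$. Then $\tau$ solves
$$\mathrm{Cov}(\xi_i,y^*)=\sum_{c\in C}\tau_c\,\mathrm{Cov}(\xi_i,X_c),\qquad i=1,\dots,k. \tag{3}$$
If (3) determines $\tau_c$, and $\tau_c=\lambda_{cy}$, the step identifies $\lambda_{cy}$. If (3) determines all of $\tau$, then $r$ becomes available.

Write $\mathrm{supp}(r)$ for the set of nodes whose errors occur in $r$. Their coefficients are sums of path monomials, so no cancellation can occur in a covariance. Two combinations $\xi$ and $r$ of this kind are therefore uncorrelated for all $\theta$ exactly when
$$\mathrm{supp}(\xi)\cap Sib[t]=\emptyset\qquad\text{for all }t\in\mathrm{supp}(r). \tag{4}$$

Steps with $C=\emptyset$ make all model variables and all auxiliary variables available. An auxiliary instrumental set for the edges from $C$ to $y$ supplies such variables $\xi_i$, uncorrelated with $X_y-\sum_{c\in C}\lambda_{cy}X_c$, for which the matrix $(\mathrm{Cov}(\xi_i,X_c))$ is nonsingular.[^1] Take $Q=Pa(y)$. The support of that difference contains $\mathrm{supp}(r)$, so (4) holds, and nonsingularity forces $\tau_c=\lambda_{cy}$. Each use of an auxiliary instrumental set is thus a cutset step.

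[^1]: For nonsingularity, the paths in Theorem 1 of Chen et al. (2016) must be read as not starting with a subtracted edge. Otherwise $z$ would qualify for $\lambda_{xy}$ in the graph $z\leftarrow w\to x\to y$, $w\leftrightarrow y$, $x\leftrightarrow y$ with $\lambda_{wz}$ known, where $\lambda_{xy}$ is free.

**Theorem 2.** *In an acyclic model, AUX reports every unknown coefficient identified by a sequence of cutset steps. In particular, it strictly subsumes iterated auxiliary instrumental sets, and hence the g-HTC.*

*Proof.* We show by induction on the steps that

(a) every unknown coefficient identified so far is reported, and

(b) every available $\xi$ satisfies $T_s\subseteq\mathrm{supp}(\xi)$ for all $s\in\mathrm{supp}(\xi)$.

Consider a step, a node $t\in\mathrm{supp}(r)$ and a vector $\delta\in U_t$. By (4) and (b), $\mathrm{supp}(\xi_i)\subseteq S_t$. Hence $\mathrm{Cov}(\xi_i,\delta^{\top}X)=0$ for all $i$.

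The vector $\delta$ is supported on $Pa(t)$, and by (a) it is supported on $Q$ when $t=y$. In both cases its support lies in $\mathrm{supp}(r)\cup C$. Every parent of a node in $\mathrm{supp}(r)\setminus\{y\}$ also lies in this set. The substitution of Definition 4 therefore gives
$$\delta^{\top}X=\sum_{c\in C}\kappa_cX_c+r',\qquad \mathrm{supp}(r')\subseteq\mathrm{supp}(r).$$
By (4), $r'$ is uncorrelated with each $\xi_i$. So $\kappa$ lies in the kernel of the matrix in (3).

If (3) determines all of $\tau$, then $\kappa=0$. Thus $T_t\subseteq\mathrm{supp}(r)$, which proves (b). If the step identifies $\lambda_{cy}$, take $t=y$. Then $\kappa_c=0$. The equality $\tau_c=\lambda_{cy}$ says that no other member of $Q$ produces $X_c$ under substitution, so $\delta_c=\kappa_c=0$. This proves (a).

Example 1 shows strictness. The statement about the g-HTC follows from Theorem 2 of Chen et al. (2016), by which g-HTC identifiable coefficients are identifiable by iterated auxiliary instrumental sets. ∎

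## 5 Completeness of Auxiliary Spaces

We now turn to the coefficients that AUX does not report. Their status depends on the restrictions that AUX has left unused.

**Definition 5 (Residual Graph).** The *residual graph* $R$ is the undirected graph on $V$ whose edges are the missing pairs $uv$ with $u\notin S_v$ and $v\notin S_u$.

The next lemma is the key to this section and the following one. Once AUX has stopped, each equation in (2) involves both of its nodes or neither.

**Lemma 3.** *Let $uv$ be a missing pair. If $uv\notin R$, then $\ell_u$ vanishes on $U_v$ and $\ell_v$ vanishes on $U_u$. If $uv\in R$, then neither functional vanishes identically.*

**Lemma 4.** *The space $\mathcal T$ consists of the families in $\prod_vU_v$ that satisfy (2) on the edges of $R$. Every such family has $\delta_v\in A_v-a_v$ for all $v$.*

**Theorem 3.** *Let $G$ and $K$ be arbitrary. Suppose that the component of $y$ in $R$ is a tree, possibly a single node. For $p\in P_y$, the following are equivalent:*

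1. *AUX reports $\lambda_{py}$;*
2. *$\lambda_{py}$ is rationally identified;*
3. *$\lambda_{py}$ is identified;*
4. *$\lambda_{py}$ is not free.*

*Proof.* Theorem 1 gives 1⇒2, and 2⇒3⇒4 is clear. Suppose that $\lambda_{py}$ is not reported, and choose $\delta_y\in U_y$ with $(\delta_y)_p\neq0$. Root the tree at $y$. If $\delta_v$ has been chosen and $u$ is a child of $v$ in this tree, Lemma 3 provides $\delta_u\in U_u$ with $\ell_v(\delta_u)=-\ell_u(\delta_v)$. Set $\delta_u=0$ outside the component. By Lemma 4 this family lies in $\mathcal T$, so $\lambda_{py}$ is free. ∎

In Example 1 the residual graph has no edges, so $\lambda_{cw}$ and $\lambda_{pw}$ are free, as claimed there.

The hypothesis of Theorem 3 can be guaranteed by the bidirected edges alone. For the rest of this section, $G$ is acyclic and its nodes are numbered in topological order. Let $Dis(v)$ be the component of $v$ in the restriction of $B$ to $\{1,\dots,v\}$.

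**Definition 6 (Fill-in).** The *fill-in* $F$ is the graph of missing pairs $u<v$ for which $Dis(u)$ contains a sibling of $v$.

These are the zeros of $\Omega$ that become nonzero in its Cholesky factor (Rose et al., 1976). The fill-in is empty exactly when the later siblings of each node are siblings of one another, which is the condition of Tian (2009). It is a forest, for example, when each component of $B$ is a clique with the edges of a forest removed. It is also a forest when $B$ is the cycle $1\leftrightarrow2\leftrightarrow\dots\leftrightarrow n\leftrightarrow1$.

Let $O_v=\{w<v: Dis(w)\cap Sib[v]=\emptyset\}$. These are the earlier nodes adjacent to $v$ in neither $B$ nor $F$. Let $L_v$ be the space of vectors $m$ supported on $\{1,\dots,v-1\}$ with $(\Omega m)_w=0$ for all $w\in O_v$.

**Lemma 5.** *The supports of the vectors in $L_v$ have union $Dis(v)\setminus\{v\}$. Moreover $O_v\subseteq S_v$ for all $v$, and so $R\subseteq F$.*

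Call a model an *extension* of an ordered bidirected graph $B$ if it is obtained by placing any number of nodes without siblings in front of the order, adding directed edges that respect the order, and choosing $K$. All extensions have the same fill-in edges.

**Theorem 4.** *For an ordered bidirected graph $B$, the following are equivalent:*

1. *the fill-in of $B$ is a forest;*
2. *in every extension of $B$, every unknown coefficient is reported by AUX or is free.*

*Proof.* Lemma 5 and Theorem 3 give 1⇒2. Suppose now that $F$ has a cycle. We construct an extension that violates 2.

*The construction.* Let $V$, $O_v$ and $L_v$ refer to the original nodes, and put $d_v=\dim L_v$. Take $K=\emptyset$ and all edges $u\to v$ with $u<v$. For each $v$ with $d_v\geq1$, add a set $Z_v$ of $d_v-1$ new nodes, each of them a parent of every node of $V$ except $v$. Let $Z$ be the set of all new nodes.

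A vector $m\in L_v$, extended by zeros on $Z$, equals $H\delta$ for $\delta=(I-\Lambda)m$. This $\delta$ is supported on $P_v$ exactly when $\sum_{t<v}\lambda_{zt}m_t=0$ for all $z\in Z_v$. These equations cut $L_v$ down to a generic line $M_v$. If $d_v=0$, put $M_v=0$. By Lemma 5, the support of $M_v$ is $Dis(v)\setminus\{v\}$.

*AUX stops with $HU_v=M_v$.* We first show that $M_v\subseteq HU_v(S_v)$ in every round. This holds initially. If it holds in some round, then $T_w(S_w)\supseteq Dis(w)$ for all $w\in V$. So each $w$ in the next $S_v$ either lies in $Z\cup O_v$, or satisfies $w>v$ and $v\notin Dis(w)$. In the latter case $w$ has no sibling in $Dis(v)$. In all cases $(\Omega m)_w=0$ for $m\in M_v$, which completes the induction.

Conversely, Lemma 5 applied to the extension gives $Z\cup O_v\subseteq S_v$, and so $HU_v\subseteq M_v$. It follows that $T_v=Dis(v)$. For an edge $u<v$ of $F$, the set $T_u$ meets $Sib[v]$, and $u\in T_v$. Hence this edge lies in $R$.

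*The cycle leaves only finitely many values.* Let $v_1,\dots,v_k$ be a cycle of $F$, with indices modulo $k$. By Lemma 3, each $M_{v_i}$ is a line. If $m_i$ spans it, the same lemma shows that $\alpha_i=(\Omega m_i)_{v_{i+1}}$ and $\beta_i=(\Omega m_i)_{v_{i-1}}$ are nonzero. A family in $\mathcal T$ has $H\delta_{v_i}=x_im_i$ with
$$\alpha_ix_i+\beta_{i+1}x_{i+1}=0\qquad\text{for all }i.$$
A nonzero solution requires $\prod_i(-\alpha_i/\beta_i)=1$.

Let $v=v_j$ be the largest node of the cycle. The leading principal blocks of $\Omega$ are invertible, so the entries $(\Omega m)_w$ with $w<v$ and $w\notin O_v$ are coordinates on $L_v$. Two of these coordinates are $\alpha_j$ and $\beta_j$. Their ratio therefore varies with the coefficients out of $Z_v$, on which no other ratio in the product depends. So the product is generically different from $1$, and $\delta_v=0$ on $\mathcal T$. No coefficient into $v$ is free. But $U_v\neq0$, so at least one of them is not reported. ∎

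## 6 Residual Cycles

Let a node $c$ have $k$ children, each also a sibling of $c$, and let there be no other edges. Then $R$ is the complete graph on the children. For $k=2$ the coefficients are free by Theorem 3. For $k=3$ each has two values, corresponding to the choice of sign in a one-factor model. The following number bounds how much such cycles can contribute.

**Definition 7 (Excess).** Let $\mathcal C$ be the component of $y$ in $R$, with edge set $E(\mathcal C)$. The *excess* of $y$ is
$$e(y)=\min\Big\{|E(\mathcal C)|,\ \sum_{v\in\mathcal C}\dim U_v\Big\}-|\mathcal C|+1 .$$

The excess is computed by maximum flows. By Lemma 3, $\dim U_v\ge1$ at every node that meets an edge of $R$. Hence $e(y)\geq0$, with equality exactly when $\mathcal C$ is a tree.

We use two published results.

**Solving** (Safey El Din and Schost, 2018, Propositions 3 and 5). Consider $N$ polynomials in $N$ variables over a field of characteristic zero, given by a straight-line program. The variables form blocks of sizes $n_j$, and polynomial $i$ has degree at most $d_{ij}$ in block $j$. Let $\mu$ and $\mu'$ be the sums of the coefficients of
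$$\prod_i\sum_jd_{ij}\vartheta_j\qquad\text{and}\qquad\prod_i\Big(\vartheta_0+\sum_jd_{ij}\vartheta_j\Big)$$
modulo $\vartheta_0^2$ and all $\vartheta_j^{n_j+1}$. There are at most $\mu$ solutions at which the Jacobian is nonsingular. With probability at least $7/8$, an algorithm expresses them as rational functions of the roots of one squarefree univariate polynomial. Its number of field operations is polynomial in $\mu$, $\mu'$, $N$, $\sum d_{ij}$ and the length of the program.

**Elimination** (Fitchas et al., 1990). Consider an existential formula over $\mathbb C$ with $k$ variables in all, whose polynomials have degrees summing to $\Delta\geq2$. It is equivalent to a quantifier-free formula whose polynomials have degrees summing to at most $\Delta^{\mathrm{poly}(k)}$.

**Theorem 5.** *Let $G$ be acyclic, let $K$ be arbitrary, let $p\in P_y$, and put $e=e(y)$.*

1. *Either $\lambda_{py}$ is free, or it generically has at most $2^e$ values.*
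2. *A randomized algorithm decides whether $\lambda_{py}$ is free, rationally identified, or neither. It uses $2^{O(e)}\mathrm{poly}(n)$ bit operations and errs with probability at most $1/3$.*
3. *If $e\leq1$, then $\lambda_{py}$ is identified if and only if it is rationally identified.*

*Proof.* Write $\lambda=\lambda_{py}$. Whether $\lambda$ is free is read off from $\mathcal T$, so assume that it is not. Since $G$ is acyclic, $\phi$ is a polynomial map, and we extend it to complex parameters. The degree of $\lambda$ over the field $\mathbb C(\phi)$ is its number of values on a generic complex fiber. It equals $1$ exactly when $\lambda$ is rationally identified.

*Step 1: making the fiber finite.* Choose a set $K'$ of unknown edges whose coordinates form a basis of the dual of $\mathcal T$, and put $\psi=(\phi,\lambda_{K'})$. Then $d\psi$ is generically injective. The coefficients $\lambda_{K'}$ are algebraically independent over $\mathbb C(\phi)$, so $\lambda$ has the same degree over $\mathbb C(\psi)$ as over $\mathbb C(\phi)$. Let $\tilde A_v$ consist of the points of $A_v$ that agree with $a_v$ in the coordinates belonging to $K'$. These spaces depend only on $\psi(\theta)$. Put $n_v=\dim\tilde A_v$ and $N=\sum_{v\in\mathcal C}n_v$.

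*Step 2: a square system with few cycles.* By (2), each edge of $\mathcal C$ gives a functional on $\prod_{v\in\mathcal C}U_v$. The functionals of a spanning tree are independent: the edges used in a dependence would form a forest, and Lemma 3 gives a contradiction at a leaf. Extend the tree to a set $R'$ of edges whose functionals form a basis for the span of all of them. Then $R'$ is connected and $|R'|\leq|\mathcal C|-1+e$. So its cycle space has dimension at most $e$.

By Lemma 4, a common zero of these functionals, extended by zeros outside $\mathcal C$, lies in $\mathcal T$. By the choice of $K'$, they have no nontrivial common zero in $\prod_{v\in\mathcal C}(\tilde A_v-a_v)$. Choose $R''\subseteq R'$ with $N$ edges whose functionals are independent on this product. Then
$$b_u^{\top}\Sigma\,b_v=0\quad(uv\in R''),\qquad b_v\in\tilde A_v\quad(v\in\mathcal C) \tag{5}$$
is a system of $N$ equations in $N$ unknowns, and $(a_v)_{v\in\mathcal C}$ is a nonsingular solution. If $N=0$, it is the only point.

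*Step 3: the solutions give the fiber.* Everything so far is obtained from $\theta$ by $\mathrm{poly}(n)$ arithmetic operations and zero tests. Run this computation on indeterminates. Let $g$ be the product of the numerators and denominators of all nonzero intermediate results, including the Jacobian determinant of (5) at $(a_v)$. Then $\deg g\le2^{\mathrm{poly}(n)}$, and the conclusions above hold at every complex point with $g\neq0$.

Let $\mathcal E_1$ be the set of $\theta$ whose $\psi$-fiber contains a zero of $g$. The image of $\{g=0\}$ has smaller dimension than the image of $\psi$, so a generic $\theta$ lies outside $\mathcal E_1$. Fix such a $\theta$. Call a nonsingular solution of (5) *valid* if $b_u^{\top}\Sigma b_v=0$ for every edge $uv$ of $\mathcal C$.

Every $\theta'$ in the $\psi$-fiber has the same system (5) and satisfies $g(\theta')\ne0$. Its columns $(a'_v)_{v\in\mathcal C}$ are therefore a valid solution. Conversely, extend a valid solution by $b_v=a_v$ outside $\mathcal C$. It satisfies (1) on the edges of $R$ by construction, and on the other missing pairs by Lemma 2. The matrix with columns $b_v$ is unit triangular in a topological order, so we obtain a point of the $\psi$-fiber. The values of $\lambda$ on this fiber are thus exactly the values of $-(b_y)_p$ at valid solutions.

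*Step 4: counting.* Use one block of variables for each node with $n_v>0$. The equation of $uv$ has degree at most one in blocks $u$ and $v$, and does not involve the others. Hence $\mu$ counts the orientations of $R''$ in which each $v$ has in-degree $n_v$.

Two orientations with the same in-degrees differ on a subgraph with all degrees even, which is an element of the cycle space. Any subgraph of $R'$ therefore has at most $2^e$ orientations with given in-degrees. So $\mu\leq2^e$, which proves part 1. A term of $\mu'$ that contains $\vartheta_0$ omits one edge and lowers one in-degree by one. So $\mu'\leq(1+Nn)2^e$.

For part 3, suppose that $e\le1$ and that $\lambda$ has degree $2$. At a generic real $\theta$, the real system (5) has exactly two nonsingular solutions, both valid and with different values of $\lambda$. One is real, so by conjugation the other is real as well. It extends as in Step 3 to a real $\Lambda'$, and $(I-\Lambda')^{\top}\Sigma(I-\Lambda')$ is positive definite. Thus $\lambda$ is not identified.

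*Step 5: the algorithm.* Choose an integer point $\theta$ at random, compute $\mathcal T$, and test whether $\lambda$ is free. If it is not, form (5) and apply the solver. Discard the invalid solutions by substituting into the remaining equations and taking univariate greatest common divisors. Answer "rationally identified" if $-(b_y)_p=\lambda$ at all that remain, and "neither" otherwise. By Step 4 this takes $2^{O(e)}\mathrm{poly}(n)$ arithmetic operations.

Let $\mathcal E_2$ be the set of $\theta$ on whose $\psi$-fiber $\lambda$ is not constant. Both $\mathcal E_1$ and $\mathcal E_2$ have existential definitions with $\mathrm{poly}(n)$ variables and degree sum $2^{\mathrm{poly}(n)}$. By elimination, membership in each is constant outside a hypersurface of degree $2^{\mathrm{poly}(n)}$. By the Schwartz–Zippel lemma (Schwartz, 1980), a point with $\mathrm{poly}(n)$ random bits avoids these hypersurfaces and $\{g=0\}$ with probability at least $15/16$. At such a point the answer is correct whenever the solver succeeds.

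It remains to bound the size of the numbers. Let $t=2^{O(e)}\mathrm{poly}(n)$ bound the number of operations and the length of the inputs. All intermediate numerators and denominators have $2^{O(t)}$ bits. With probability at least $15/16$, a random prime with $O(t)$ bits divides none of the nonzero ones. Computing modulo this prime preserves every zero test and costs $\mathrm{poly}(t)$ bit operations. The total error probability is below $1/3$. ∎

**Corollary 1.** *In acyclic models, rational identifiability is decidable in randomized polynomial time in each of the following cases:*

1. *each component of the fill-in has $O(\log n)$ independent cycles, whatever the directed edges;*
2. *$\sum_v\max(\dim U_v-1,0)=O(\log n)$, whatever the bidirected edges.*

*Proof.* In the first case, use $R\subseteq F$. In the second, $e(y)$ exceeds the sum by at most one. ∎

Half-trek identifiable acyclic models have all $U_v=0$ by Theorem 2, and Tian's class has $F=\emptyset$. Both have $e=0$. Every model with at most one unknown coefficient into each node has $e\le1$, and this includes the tree-shaped models. On trees themselves, the algorithm of van der Zander (2026) remains preferable, since it is deterministic and takes quadratic time.

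## 7 Further Applications

Completeness lets us find the least knowledge that identifies a model.

**Corollary 2.** *Suppose that $R$ is a forest. The least number of further coefficients whose values make all coefficients identified is*
$$d=\sum_v\dim U_v-|E(R)|.$$
*Given nonnegative costs, a cheapest such set can be found in deterministic polynomial time.*

*Proof.* The edge functionals of a forest are independent, as in Step 2 above, so $\dim\mathcal T=d$ by Lemma 4. Enlarging $K$ shrinks the sets $P_v$. By induction on the rounds of AUX, it enlarges the sets $S_v$. Hence the residual graph remains a forest.

By Theorem 3, after adding a set $K'$ to $K$, an unknown coefficient is identified exactly when it is reported. This happens exactly when its coordinate on $\mathcal T$ lies in the span of the coordinates in $K'$. The sufficient sets are therefore the spanning sets of a matroid of rank $d$, and AUX computes its closure. The greedy algorithm finds a cheapest basis: scan the coefficients by increasing cost, and add to $K$ each one that is not yet reported. ∎

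The same count gives the degrees of freedom for model testing. When $R$ is a forest, the set of possible data has codimension $\#\{\text{missing pairs}\}-|D\setminus K|+d$.

Our results also cover z-identification from single-variable experiments in acyclic models, a task for which Chen et al. (2016) used auxiliary variables as a sufficient method. Randomizing $X_x$ to a value $x_0$ replaces $X$ by $X+(x_0-X_x)H_{x,\cdot}^{\top}$. At the level of covariances, the experiment thus adds to $\Sigma$ exactly the total effects $H_{x,\cdot}$.

Now add a new node $z$ whose only edge is $z\to x$. The covariance matrix of the enlarged model and the tuple $(\Sigma,H_{x,\cdot},\omega_{zz},\lambda_{zx})$ determine each other rationally. So identification from a collection of such experiments is ordinary identification in a graph with one new node per experiment. The fill-in does not change. When it is a forest, AUX is therefore necessary and sufficient for this task as well.

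## 8 Conclusion

Passing from auxiliary variables to auxiliary spaces turns a sufficient condition into one that is also necessary wherever the unused restrictions form a tree. In acyclic models, the confounding pattern guarantees that every unknown coefficient is reported or free exactly when its fill-in is a forest. Beyond that case, the cost of a complete decision is exponential only in the excess of one residual component.

We do not obtain a polynomial-time criterion for all graphs. Theorem 5 is randomized and requires acyclicity. For $e\geq2$ it decides rational identifiability, and it leaves open whether a coefficient with several complex values has only one real value.

## 9 Appendix

**Proof of Lemma 1.** Give the edge $s'\to t$ the weight $\omega_{st}$, and give each edge of $D$ its coefficient. As a formal power series, each entry of the matrix is the total weight of the walks from a source to a node of $P$. By Menger's theorem, some set of $f=f(S,J,P)$ nodes meets all these walks. Splitting each walk at its first visit to this set factors the matrix through dimension $f$. So the rank is at most $f$.

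For the converse, take $f$ disjoint paths. Let $S_0$ be the set of $s$ for which $s'$ starts a path, and let $\pi(s)$ be the next node on that path. The map $\pi$ is injective. If it has a cycle of length at least two, reattach each $s'$ on this cycle to the path that continues from $s$. We may thus assume that $\pi$ consists of fixed points and of chains that end outside $S_0$.

Set $\lambda=1$ on the edges of $D$ used by the paths, and $\lambda=0$ elsewhere. Set all entries of $\Omega$ to zero except the distinct indeterminates $\omega_{s\pi(s)}$ for $s\in S_0$. Consider the minor whose rows are the starts of the paths and whose columns are their ends. On these columns, $H_{t,\cdot}$ is the unit vector of the path through $t$, or zero if there is no such path.

The variable $\omega_{s\pi(s)}$ occurs only in the row of $s'$ and, if $\pi(s)\in S_0$, in the row of $\pi(s)'$. Working backwards along each chain, we see that the monomial $\prod_{s\in S_0}\omega_{s\pi(s)}$ arises only when each row $s'$ supplies $\omega_{s\pi(s)}$. Its coefficient is the determinant of a permutation matrix. So the minor is not identically zero. ∎

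**Proof of Lemma 2.** We show that $a_v\in A_v\subseteq a_v+U_v(S_v)$ in every round. Initially $A_v=a_v+U_v(\emptyset)$. Let $w$ belong to the new $S_v$, and let $c$ belong to the previous $A_w$. By induction, $Hc$ is supported on the previous $T_w(S_w)$, which is disjoint from $Sib[v]$. Hence $a_v^{\top}\Sigma c=(\Omega Hc)_v=0$, and $a_v$ is kept.

If $b$ is kept, the choice $c=a_w$ gives $\ell_w(b-a_v)=0$ for all $w$ in the new $S_v$. So $b-a_v$ lies in the new $U_v(S_v)$. The second claim is imposed in the last round, because each final $A_w$ is contained in the previous one. ∎

**Proof of Lemma 3.** Suppose that $uv\notin R$, say $u\in S_v$. Then $\ell_u$ vanishes on $U_v$ by definition. For $\delta\in U_u$, the vector $H\delta$ is supported on $T_u$, which is disjoint from $Sib[v]$. So $\ell_v(\delta)=0$.

Suppose that $uv\in R$. Since $u\notin S_v$, there is a node $t\in T_u\cap Sib[v]$. We have $t\neq u$, because $uv$ is a missing pair. Thus $f(S_u,\{t\},P_u)>f(S_u,\emptyset,P_u)$, and a maximum system for the left side contains a path starting at $t$. Since $v\notin S_u$, the node $v'$ is unused, and we may prefix $v'\to t$ to this path. This gives
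$$f(S_u\cup\{v\},\emptyset,P_u)>f(S_u,\emptyset,P_u).$$
By Lemma 1, $\ell_v$ does not vanish on $U_u$. The same argument applies with $u$ and $v$ exchanged. ∎

**Proof of Lemma 4.** By Lemma 3, a family in $\prod_vU_v$ satisfies (2) at every missing pair outside $R$. So the families described lie in $\mathcal T$.

Conversely, Lemma 2 holds at all points of a neighborhood of a generic $\theta$. The points of the fiber in this neighborhood have the same data, and hence the same spaces $A_v$. Their columns therefore satisfy $a'_v\in A_v$. Every tangent vector of the fiber thus has $\delta_v\in A_v-a_v\subseteq U_v$. ∎

**Proof of Lemma 5.** Let $O=\{1,\dots,v-1\}\setminus Dis(v)$. For $w\in O$, the set $Dis(w)$ is disjoint from $Dis(v)$, which contains $v$ and all its earlier siblings. So $O\subseteq O_v$. No bidirected edge joins $O$ to $Dis(v)$. Hence each $m\in L_v$ satisfies $\Omega_{OO}m_O=0$, which gives $m_O=0$.

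Conversely, let $t\in Dis(v)\setminus\{v\}$. A bidirected path inside $\{1,\dots,v-1\}$ joins $t$ to a sibling $s$ of $v$. Since $s\notin O_v$, column $s$ of the inverse of the leading $(v-1)\times(v-1)$ block of $\Omega$ lies in $L_v$. Its entry at $t$ is not identically zero. Indeed, if we keep only the diagonal and the covariances along the path, it becomes a corner entry of the inverse of an irreducible tridiagonal matrix. This proves the first claim.

For the second, we show by induction on $v$ that $T_v\subseteq Dis(v)$. If this holds for all earlier nodes, then $O_v\subseteq S_v$ by the stopping condition of AUX. So $HU_v\subseteq L_v$, and the first claim gives $T_v\subseteq Dis(v)$. Finally, a missing pair $u<v$ outside $F$ has $u\in O_v\subseteq S_v$, so it is not an edge of $R$. ∎

## References

- B. Chen, D. Kumor and E. Bareinboim (2017). Identification and model testing in linear structural equation models using auxiliary variables. *ICML*.
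- B. Chen, J. Pearl and E. Bareinboim (2016). Incorporating knowledge into structural equation models using auxiliary variables. *IJCAI*. arXiv:1511.02995.
- Z. Ding and X.-P. Zhang (2026). Iterative identification closure: amplifying causal identifiability in linear SEMs. arXiv:2604.09309.
- J. Dörfler, B. van der Zander, M. Bläser and M. Liśkiewicz (2024). On the complexity of identification in linear structural causal models. *NeurIPS*.
- N. Fitchas, A. Galligo and J. Morgenstern (1990). Precise sequential and parallel complexity bounds for quantifier elimination over algebraically closed fields. *Journal of Pure and Applied Algebra* 67.
- R. Foygel, J. Draisma and M. Drton (2012). Half-trek criterion for generic identifiability of linear structural equation models. *Annals of Statistics* 40.
- L. D. García-Puente, S. Spielvogel and S. Sullivant (2010). Identifying causal effects with computer algebra. *UAI*.
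- A. Gupta and M. Bläser (2024). Identification for tree-shaped structural causal models in polynomial time. *AAAI*.
- B. Hollering, P. Misra and N. Sturma (2026). Efficient symbolic computations for identifying causal effects. arXiv:2604.20516.
- D. Kumor, B. Chen and E. Bareinboim (2019). Efficient identification in linear structural causal models with instrumental cutsets. *NeurIPS*.
- D. Kumor, C. Cinelli and E. Bareinboim (2020). Efficient identification in linear structural causal models with auxiliary cutsets. *ICML*.
- D. J. Rose, R. E. Tarjan and G. S. Lueker (1976). Algorithmic aspects of vertex elimination on graphs. *SIAM Journal on Computing* 5.
- M. Safey El Din and É. Schost (2018). Bit complexity for multi-homogeneous polynomial system solving: application to polynomial minimization. *Journal of Symbolic Computation* 87. arXiv:1605.07433.
- J. T. Schwartz (1980). Fast probabilistic algorithms for verification of polynomial identities. *Journal of the ACM* 27.
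- S. Sullivant, K. Talaska and J. Draisma (2010). Trek separation for Gaussian graphical models. *Annals of Statistics* 38.
- J. Tian (2009). Parameter identification in a class of linear structural equation models. *IJCAI*.
- B. van der Zander (2026). Generic identification in tree-shaped structural causal models: a complete graphical criterion. arXiv:2612.49087.
- B. van der Zander, M. Wienöbst, M. Bläser and M. Liśkiewicz (2022). Identification in tree-shaped linear structural causal models. *AISTATS*.
- L. Weihs, B. Robinson, E. Dufresne, J. Kenkel, K. Kubjas, R. McGee II, N. Nguyen, E. Robeva and M. Drton (2018). Determinantal generalizations of instrumental variables. *Journal of Causal Inference* 6.
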